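\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\R{\mathbb{R}} \def\Q{\mathbb{Q}} \def\C{\mathbb{C}}
\def\EE{\mathcal{E}} \def\MM{\mathcal{M}} \def\NN{\mathcal{N}}
\def\PP{\mathcal{P}} \def\TT{\mathcal{T}} \def\VV{\mathcal{V}}
\def\vg{\bm{g}} \def\vu{\bm{u}} \def\vv{\bm{v}} \def\vx{\bm{x}}
\def\vy{\bm{y}} \def\vz{\bm{z}} \def\vxi{\bm{\xi}} \def\vnu{\bm{\nu}}
\def\vth{\bm{\theta}} \def\vpsi{\bm{\psi}} \def\vze{\bm{\zeta}}
\def\mA{\bm{A}} \def\mB{\bm{B}} \def\mI{\bm{I}} \def\mJ{\bm{J}}
\def\mQ{\bm{Q}} \def\mW{\bm{W}} \def\mX{\bm{X}} \def\mY{\bm{Y}}
\def\mPhi{\bm{\Phi}} \def\mTh{\bm{\Theta}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
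\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Non-Linear Measurements Resist Corruption\\ Tailored to the Sensing Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A corruption in the column space of the sensing matrix makes linear measurements useless. We ask whether a non-linearity protects against corruptions of this kind. An adversary inspects an $m\times n$ Gaussian sensing matrix, announces a subspace of dimension $k$, and adds any vector of that subspace to the measurements of a random signal. For an unknown odd saturating non-linearity, such as clipping or the sign, a closed-form estimator recovers the signal for all $k\le(1-\varepsilon)m$ when $m=n^\alpha$ and $\alpha>1$ is not an odd integer. If the non-linearity is smooth and $m\le n^2$, the squared error is at most $n/m$ up to logarithmic factors, as it is without corruption. A polynomial of degree $p$, in contrast, is defeated by a subspace of dimension of order $n^p$, however large $m$ is. For $\tanh$ we find the exact threshold: almost every signal is identifiable under every subspace of dimension $k$ if and only if $k\le m-n-1$.
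\end{abstract}

\section{Introduction}

In corrupted sensing, a signal $\vx^\star\in\R^n$ has to be estimated from
\begin{equation*}
\vy=\mPhi\vx^\star+\sqrt m\,\vv^\star+\vnu,
\end{equation*}
where $\mPhi\in\R^{m\times n}$ is known, $\vnu$ is noise, and the corruption $\vv^\star$ may be large but has a known structure. Convex programs succeed when $\mPhi$ is random and the structures have small Gaussian width \cite{FM14,CL17}.

Sun, Cui and Liu \cite{SCL19}, building on Plan and Vershynin \cite{PV16}, placed an unknown non-linear map $f$ before the corruption. We use their model in the form
\begin{equation}\label{eq:model}
y_i=f(\ip{\mPhi_i}{\vx^\star})+\sqrt m\,v_i^\star+\nu_i,\qquad i=1,\dots,m,
\end{equation}
where $\mPhi_i^T$ are the rows of $\mPhi$. They bound the error of the $\TT$-Lasso
\begin{equation}\label{eq:lasso}
\min_{(\vx,\vv)\in\TT}\ \|\vy-\mPhi\vx-\sqrt m\,\vv\|_2 .
\end{equation}
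In that analysis the linear part of $f$ carries the information, the rest of $f$ is noise, and the set $\TT$ is fixed before $\mPhi$ is drawn.

We ask what happens when the structure of the corruption is chosen \emph{after} $\mPhi$. Suppose that $\vv^\star$ is an arbitrary element of a subspace $\VV=\VV(\mPhi)\subset\R^m$. Two applications lead to this setting.
\begin{itemize}
\item Attacks on state estimation. Power networks are one of the motivations of \cite{SCL19}. The classical false data injection attack on them takes $\vv^\star\in\range(\mPhi)$ and is undetectable in the linear model \cite{LNR11}. Such attacks have been observed to lose their effect on non-linear models \cite{JTT12}.
\item Interference and nuisance effects. A second source that reaches the same sensors through a linear or polynomial response lies in a subspace determined by $\mPhi$. The linear case appears in statistics as the extended partially linear single-index model \cite{XTL99}.
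\end{itemize}
If $\VV\supset\range(\mPhi)$ and $\TT=\mathcal S\times\VV$, then every $\vx\in\mathcal S$ is part of a minimizer of \eqref{eq:lasso}, whatever $f$ and $m$ are. Any remaining information must come from the part of $f$ that the Lasso regards as noise. The adversary can aim at that part too. How many dimensions does it need in order to prevent recovery?

We study the following procedure. Fix an odd integer $p\ge3$ and let
\begin{equation*}
\PP=\big\{(R(\mPhi_i))_{i\le m}:\ R\text{ is a polynomial on $\R^n$ of degree at most }p-2\big\}.
\end{equation*}
Its dimension is at most $N_p:=\binom{n+p-2}{p-2}$. Let $\mQ$ be the orthogonal projector onto $(\VV+\PP)^\perp$, and set
\begin{equation}\label{eq:est}
\tilde\vx=\frac1m\mPhi^T\sin\Big(\frac{\mQ\vy}{\log m}\Big),\qquad \hat\vx=\frac{\tilde\vx}{\|\tilde\vx\|_2}.
\end{equation}
Scalar functions act entrywise, and $\hat\vx$ is any fixed unit vector if $\tilde\vx=\bm0$. The projection deletes the corruption together with the low-degree part of $f$. The sine then restores a correlation with $\ip{\mPhi_i}{\vx^\star}$. The procedure takes $O(m^3)$ operations and does not use $f$.

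Our assumptions are as follows.
\begin{itemize}
\item Gaussian measurements. The rows $\mPhi_i\sim\NN(0,\mI_n)$ and the noise $\vnu\sim\NN(0,\tau^2\mI_m)$, $\tau\ge0$, are independent, and $n\ge2$.
\item Informed adversary. The subspace $\VV$ is any measurable function of $\mPhi$ with $\dim\VV\le k$. Like $\TT$ in \eqref{eq:lasso}, it is known to the decoder. The vector $\vv^\star\in\VV$ may have any size and may depend on $\mPhi$, $\vx^\star$ and $\vnu$.
\item Typical signal. The signal $\vx^\star$ is uniform on the unit sphere and independent of $(\mPhi,\vnu)$. No guarantee can cover all signals, because the line spanned by $f(\mPhi\vx)-f(\mPhi\vx')$ confuses $\vx$ with $\vx'$.
\item Symmetric non-linearity. The map $f$ is deterministic, and $f-f(0)$ is odd.
\end{itemize}

We show that the answer is governed by the degree of $f$. Against a polynomial of degree $p$, the adversary needs only about $n^p$ dimensions. Against a saturating map it needs nearly all $m$.

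\section{Preliminaries}

We write $g$ for a standard normal variable, $\|h\|_{L^2}^2=\E h(g)^2$, and $L=\log m$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Matrices and tensors are regarded as Euclidean vectors when we form Gram matrices. The constants in this section are absolute. Later, $C$ and $c$ may depend on $f,p,\varepsilon,\tau$, and
\begin{equation*}
a\lesssim b\quad\text{means}\quad a\le CL^Cb .
\end{equation*}

\subsection{High-Dimensional Probability}

In the next two facts, $\vxi\sim\NN(0,\mI_n)$, and the maps are $C^1$ with derivatives of polynomial growth. The Jacobian matrix of $F$ is $\nabla F$.

\begin{fact}[Gaussian Poincar\'e inequality]\label{f:poincare}
For $F:\R^n\to\R^d$, we have $\E\|F(\vxi)-\E F(\vxi)\|_2^2\le\E\|\nabla F(\vxi)\|_F^2$.
\end{fact}

\begin{fact}[Poincar\'e inequality in operator norm]\label{f:matrix}
For a $d_1\times d_2$ matrix $\mA=\mA(\vxi)$,
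\begin{equation*}
\E\|\mA-\E\mA\|^2\le C\log(d_1+d_2)\,\E\Big[\Big\|\sum_{l=1}^n(\partial_l\mA)^T\partial_l\mA\Big\|+\Big\|\sum_{l=1}^n\partial_l\mA(\partial_l\mA)^T\Big\|\Big].
\end{equation*}
\end{fact}
Indeed, by \cite[Theorem 2.2]{Pisier86} the left side is at most $\frac{\pi^2}4\E\|\sum_l\xi_l'\partial_l\mA(\vxi)\|^2$, where $\vxi'$ is an independent copy of $\vxi$. One then conditions on $\vxi$ and integrates the tail bound for Gaussian matrix series \cite[Theorem 1.5]{Tropp12}.

\begin{fact}[Matrix Chernoff bound, {\cite[Theorem 1.1]{Tropp12}}]\label{f:chernoff}
Let $\vpsi_1,\dots,\vpsi_m$ be i.i.d.\ vectors in the unit ball of $\R^d$ with $\E\ip{\vpsi_i}{\vu}^2\le\lambda\|\vu\|_2^2$ for all $\vu$. With probability at least $1-1/m$, their Gram matrix has norm at most $C(m\lambda+\log(dm))$.
\end{fact}

\subsection{Independence of Analytic Functions}

\begin{fact}[Ax--Schanuel theorem, {\cite[Theorem 3]{Ax71}}]\label{f:ax}
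Let $w_1,\dots,w_N$ be analytic functions on a ball of $\R^n$ such that no non-trivial rational linear combination of them is constant. Let $r$ be the generic rank of their Jacobian matrix. Then the field $\C(w_1,\dots,w_N,e^{w_1},\dots,e^{w_N})$ has transcendence degree at least $N+r$ over $\C$.
\end{fact}

\begin{fact}[Sussmann \cite{Sussmann92}]\label{f:suss}
Let $\ell_1,\dots,\ell_N$ be non-constant affine functions on $\R^n$ with $\ell_i\ne\pm\ell_j$ for $i\ne j$. Then $1,\tanh\ell_1,\dots,\tanh\ell_N$ are linearly independent.
\end{fact}

\section{Main Results}

Let $\mu=\E[gf(g)]$ be the mean parameter of \cite{PV16,SCL19}. We consider three classes of maps $f$, always with $f-f(0)$ odd:
\begin{itemize}
\item[(S)] $\mu\ne0$, and $f,f',\dots,f^{(p)}$ are continuous and bounded. Examples are $\tanh$ and the logistic function.
\item[(B)] $\mu\ne0$, and $f$ has bounded variation on $\R$. Examples are clipping, the sign, and symmetric finite quantizers.
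\item[(P)] $f$ is a polynomial of degree at least $p$.
\end{itemize}
The first theorem is a guarantee for \eqref{eq:est}, and the second is a converse for polynomials. The third locates the exact limit of identifiability for $\tanh$.

\begin{theorem}\label{t:upper}
Let $p\ge3$ be odd and let $\varepsilon\in(0,1)$. Under the assumptions of Section I, suppose that
\begin{equation}\label{eq:budget}
k+N_p\le(1-\varepsilon)m,
\end{equation}
and put
\begin{equation*}
\Delta=\frac nm+\frac1n+\frac{k}{n^p}.
\end{equation*}
There is a sign $\varsigma\in\{\pm1\}$, depending only on $f$ and $p$, such that
\begin{equation*}
\E\|\hat\vx-\varsigma\vx^\star\|_2^2\le C(\log m)^C\cdot
\begin{cases}\Delta&\text{in cases (S) and (P)},\\ \Delta^{1/(2p+1)}&\text{in case (B)}.\end{cases}
\end{equation*}
The constant $C$ depends only on $f,p,\varepsilon,\tau$.
\end{theorem}

The sign cannot be determined when $f$ is unknown, since $(f(-\,\cdot),-\vx^\star)$ gives the same data as $(f,\vx^\star)$.

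\begin{remark}[Size of the subspace]
Let $m=\lfloor n^\alpha\rfloor$, where $\alpha>1$ is not an odd integer, and take the odd $p$ with $p-2<\alpha<p$. Then $N_p=o(m)$ and $\Delta\le Cn^{-c}$. In cases (S) and (B), the error therefore decays polynomially whenever $k/m$ stays bounded away from $1$. If $\alpha\ge3$ is an odd integer, the choice $p=\alpha+2$ gives the same conclusion for $\limsup k/m<1-1/\alpha!$.
\end{remark}

\begin{remark}[Relation to results in \cite{SCL19}]
For $\TT=\R^n\times\VV$ with $\VV$ independent of $\mPhi$, \cite[Theorem 1]{SCL19} requires $m\ge C(n+k)$ and bounds the joint squared error of signal and corruption by a multiple of $(n+k)/m$. For $p=3$ and $m\le n^2$ we have $\Delta\le3n/m$. In case (S), the signal is thus recovered at the rate that \cite{SCL19} gives for $k=0$, up to logarithms, even though $\VV$ depends on $\mPhi$ and may occupy $99\%$ of the dimensions. If $f$ is known and $\tau=0$, the corruption is recovered too: $\hat\vv=(\vy-f(\varsigma\mPhi\hat\vx))/\sqrt m$ has error at most $\|f'\|_\infty\|\mPhi\|\,\|\hat\vx-\varsigma\vx^\star\|_2/\sqrt m$.
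\end{remark}

\begin{remark}[Relation to other adversarial models]
The uniform guarantees for quantized corrupted sensing in \cite{CLDN24} let $\vv^\star$ depend on $\mPhi$, but the set containing it is fixed. Robust methods for single-index models either compete with the best square loss \cite{WZDD25} or let a fraction of the samples be replaced \cite{DCB26}. They do not cover a corruption of unlimited size in every coordinate. We know of no earlier recovery guarantee for an arbitrary subspace $\VV(\mPhi)$. The general principle that non-linearity and a random input can defeat additive tampering is familiar from manipulation detection codes \cite{CDFPW08}.
\end{remark}

\begin{theorem}\label{t:lower}
Let $f$ be any polynomial of degree $d\ge1$, and let $k\ge\binom{n+d-1}{d-1}$. For every $m$, there are a subspace $\VV(\mPhi)$ of dimension at most $k$ and a choice of $\vv^\star\in\VV$ such that every estimator $\check\vx$, even one that knows $f$, satisfies
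\begin{equation*}
\E\min_\pm\|\check\vx\pm\vx^\star\|_2^2\ge c_d\min\{1,k/n^d\},
\end{equation*}
where $c_d>0$ depends only on $d$.
\end{theorem}

\begin{remark}[Sharpness]
Let $f$ be an odd polynomial of degree $p\ge3$. Suppose that $\binom{n+p-1}{p-1}\le k\le n^p$, that $m\ge n^2$, and that \eqref{eq:budget} holds. By Theorems \ref{t:upper} and \ref{t:lower}, the optimal squared error is $k/n^p$ up to powers of $\log m$. In particular, the last term of $\Delta$ cannot be removed.
\end{remark}

For the last result, the map is known to be $\tanh$, there is no noise, and the signal ranges over $\R^n$. Call $\vx$ \emph{identifiable modulo} $\VV$ if $\tanh(\mPhi\vx)-\tanh(\mPhi\vu)\notin\VV$ for every $\vu\in\R^n\setminus\{\vx\}$. For such a signal, the data determine both signal and corruption exactly.

\begin{theorem}\label{t:exact}
Let $m\ge n+1$. With probability one, $\mPhi$ has both of the following properties.
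\begin{enumerate}
\item[(i)] For every subspace $\VV$ with $\dim\VV\le m-n-1$, Lebesgue-almost every $\vx\in\R^n$ is identifiable modulo $\VV$.
\item[(ii)] There is a subspace $\VV$ with $\dim\VV=m-n$ modulo which almost no $\vx$ is identifiable.
\end{enumerate}
\end{theorem}

\begin{remark}[Relation to generic identifiability]
An analytic model with $n$ parameters is identified at a given point by $n+1$ \emph{random} measurements, provided that the complete data identify it \cite{APSS26}. In Theorem \ref{t:exact}, \emph{any} $n+1$ linearly independent combinations of the functions $\tanh\ip{\mPhi_i}{\cdot}$ suffice at almost every point, including combinations designed with knowledge of $\mPhi$. With linear measurements, a single line in $\range(\mPhi)$ already makes every signal unidentifiable.
\end{remark}

\section{Proofs of Main Results}

Since $\mQ$ is an arbitrary function of $\mPhi$, we cannot decouple the rows of $\mPhi$ from the observations as in \cite{PV16,SCL19}. We fix $\mPhi$ instead and view the estimator as a function of the signal. We show that its Jacobian is nearly a multiple of the identity, and that this forces the estimator to be nearly a multiple of the signal.

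Several ideas come from elsewhere. Transforming the responses to create a low-order correlation is a standard device for single-index models \cite{DPLB24}. The separation of low and high degrees at the scales $m=n^\alpha$ is familiar from kernel methods \cite{GMMM21}. The induction in Lemma \ref{l:inter} follows the iterated Khintchine inequality \cite{HP93}, and Lemma \ref{l:korn} is a Gaussian analogue of the trace-free Korn inequality. Fact \ref{f:ax} is a standard tool for excluding unexpectedly large intersections \cite{Zilber02}.

Let $\vth_i=\mPhi_i/\|\mPhi_i\|_2$, and let $\mTh$ have rows $\vth_i^T$. Theorem \ref{t:upper} rests on three lemmas. The event in the first does not involve $\VV$.

\begin{lemma}\label{l:event}
Suppose that $m\ge n\ge C_0L$ with $C_0$ large enough. With probability at least $1-C/m$, the matrix $\mPhi$ lies in a set $\EE$ on which the following hold.
\begin{enumerate}
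\item[(a)] We have $|\|\mPhi_i\|_2-\sqrt n|\lesssim1$ for all $i$. For all $\vu\in\R^n$ and $s_1,\dots,s_m\ge0$,
\begin{equation*}
\sum_is_i\ip{\vth_i}{\vu}^2\lesssim\Big(\max_is_i+\frac1n\sum_is_i\Big)\|\vu\|_2^2 .
\end{equation*}
In particular, $\|\mTh\|^2\lesssim m/n$.
\item[(b)] The Gram matrix of $\vpsi_i:=\vth_i\vth_i^T-\mI_n/n$ has norm $\lesssim1+m/n^2$. Moreover, $\vth_i^{\otimes(p-1)}=\vze_i+\vze_i'$, where $\|\vze_i'\|_2^2\lesssim1/n$ and the Gram matrix of the $\vze_i$ has norm $\lesssim1+m/n^{p-1}$.
\item[(c)] Let $\mW$ be any non-negative $m\times m$ matrix with zero diagonal whose row and column sums are at most one. For every $\mX\in\R^{n\times n}$,
\begin{equation*}
\sum_{i,j}W_{ij}(\vth_i^T\mX\vth_j)^2\lesssim\Big(1+\frac1{n^2}\sum_{i,j}W_{ij}\Big)\|\mX\|_F^2 .
\end{equation*}
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{a:event}.
\end{proof}

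Part (c) says that no linear map carries many rows of $\mPhi$ close to \emph{other} rows. The zero diagonal is essential: for $\mW=\mI_m$ and $\mX=\mI_n/\sqrt n$, the left side equals $m/n$. The next lemma uses this to control the off-diagonal part of $\mQ$.

\begin{lemma}\label{l:inter}
Fix $\mPhi\in\EE$ and an orthogonal projector $\mQ$ whose kernel has dimension at most $k+N_p\le m$. Let $h\in C^p(\R)$ satisfy
\begin{equation}\label{eq:h}
|h^{(j)}(t)|\le M(1+|t|)^C\quad(0\le j\le p),\qquad \E h^{(j)}(g)=0\quad(0\le j\le p-1).
\end{equation}
For $\vxi\sim\NN(0,\mI_n)$, put $g_j=\ip{\vth_j}{\vxi}$ and
\begin{equation*}
\vz_i=\sum_{j\ne i}Q_{ij}h'(g_j)\vth_j,\qquad Z=\sup_{\|\mX\|_F\le1}\sum_i(\vth_i^T\mX\vz_i)^2 .
\end{equation*}
Then $\E_{\vxi}Z\lesssim M^2\Delta\,m/n$.
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{a:inter}.
\end{proof}

For an $n\times n$ matrix $\mA$, let $\mA^\circ=\mA-(\tr\mA/n)\mI_n$ be its trace-free part.

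\begin{lemma}\label{l:korn}
Let $n\ge2$, and let $F:\R^n\to\R^n$ be as in Fact \ref{f:poincare}, with $\E F(\vxi)=\bm0$. Put $\beta=\E\ip{F(\vxi)}{\vxi}/\sqrt n$. Then
\begin{equation*}
\E\|F(\vxi)-\beta\vxi/\sqrt n\|_2^2\le2\E\|(\nabla F(\vxi))^\circ\|_F^2 .
\end{equation*}
\end{lemma}
\begin{proof}
Expand $F$ in the orthonormal Hermite polynomials $H_{\bm a}$, $\bm a\in\mathbb N^n$. Both sides are sums over the total degree $d\ge1$, so we may treat each degree separately. If $d=1$, then $F(\vxi)=\mA\vxi$ and the left side equals $\|\mA^\circ\|_F^2$.

Let $d\ge2$, so that $\beta=0$, and write $F_l=\sum_{|\bm a|=d}c_{l,\bm a}H_{\bm a}$. Since $\partial_lH_{\bm a}=\sqrt{a_l}H_{\bm a-\bm e_l}$, we have $\E\|\nabla F\|_F^2=d\E\|F\|_2^2$ and
\begin{equation*}
\E(\tr\nabla F)^2=\sum_{|\bm a|=d-1}\Big(\sum_l\sqrt{a_l+1}\,c_{l,\bm a+\bm e_l}\Big)^2\le(n+d-1)\E\|F\|_2^2,
\end{equation*}
by Cauchy--Schwarz. Therefore
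\begin{equation*}
\E\|(\nabla F)^\circ\|_F^2=\E\|\nabla F\|_F^2-\tfrac1n\E(\tr\nabla F)^2\ge(d-1)(1-\tfrac1n)\E\|F\|_2^2\ge\tfrac12\E\|F\|_2^2.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem \ref{t:upper}}

\begin{proof}
The squared error is at most $4$, and $\Delta\ge1/n$. We may therefore assume that $\Delta\le1$ and that $n\ge C_0L$ for a large $C_0=C_0(f,p,\varepsilon,\tau)$. By \eqref{eq:budget} we have $m>n$, so $L$ is large too. The complement of $\EE$ contributes at most $C/m$ to the expected squared error.

\textbf{Step 1: Reduction to a smooth function of a Gaussian vector.}
Let $P$ be the $L^2$ projection of $f$ onto the polynomials of degree at most $p-1$, and put $\phi=f-P$. Since $f-f(0)$ is odd and $p-1$ is even, $\phi$ is odd and $\deg P\le p-2$. Hence $P(\mPhi\vx^\star)\in\PP$, and
\begin{equation*}
\mQ\vy=\mQ\phi(\mPhi\vx^\star)+\mQ\vnu .
\end{equation*}

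We choose an odd function $h$ that satisfies \eqref{eq:h} with some $M\ge1$, and put $\delta=\|\phi-h\|_{L^2}$. In cases (S) and (P), take $h=\phi$, so that $\delta=0$ and $M\le C$. In case (B), let $f_b$ be the convolution of $f$ with a fixed smooth even probability density rescaled to have support $[-b,b]$, where $b=\Delta^{1/(2p+1)}$. Let $h$ be $f_b$ minus its projection onto the polynomials of degree at most $p-1$. Bounded variation gives $\int|f-f_b|\,dt\le Cb$. As $f$ is bounded, it follows that $\delta^2\le Cb$ and that we can take $M=Cb^{-p}$. In every case, the second condition in \eqref{eq:h} follows from Gaussian integration by parts. It suffices to bound the error by
\begin{equation*}
\Gamma:=\delta^2+M^2\Delta
\end{equation*}
in the sense of $\lesssim$.

Write $\vx^\star=\vxi/\|\vxi\|_2$, where $\vxi\sim\NN(0,\mI_n)$ is independent of $(\mPhi,\vnu)$, and put $\vg=\mTh\vxi$. Both $\ip{\mPhi_i}{\vx^\star}$ and $g_i$ are standard normal. Their difference is $(\|\mPhi_i\|_2-\|\vxi\|_2)\ip{\vth_i}{\vx^\star}$. Its two factors are independent, so its fourth moment is at most $C/n^2$. The mean value theorem and Cauchy--Schwarz give
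\begin{equation}\label{eq:replace}
\frac1m\E\|\phi(\mPhi\vx^\star)-h(\vg)\|_2^2\le2\delta^2+CM^2/n .
\end{equation}
Define $\bm w=\mQ h(\vg)$ and
\begin{equation*}
F_0(\vxi,\vnu)=\frac{\sqrt n}m\mTh^T\sin\Big(\frac{\bm w+\mQ\vnu}L\Big).
\end{equation*}
On $\EE$, Lemma \ref{l:event}(a) and the Lipschitz property of the sine yield
\begin{equation}\label{eq:F0}
\|\tilde\vx-F_0\|_2^2\lesssim\frac1n+\frac1m\|\phi(\mPhi\vx^\star)-h(\vg)\|_2^2 .
\end{equation}

From here to the end of Step 3 we fix $\mPhi\in\EE$, which also fixes $\mQ$. Put $q_i=Q_{ii}\in[0,1]$. Since $(\mQ\vnu)_i\sim\NN(0,\tau^2q_i)$,
\begin{equation*}
F(\vxi):=\E_{\vnu}F_0=\frac{\sqrt n}m\sum_i\rho_i\sin(w_i/L)\,\vth_i,\qquad\rho_i=e^{-\tau^2q_i/(2L^2)} .
\end{equation*}
The Jacobian of $F_0$ in $\vnu$ has Frobenius norm at most $\sqrt n\|\mTh\|_F/m=\sqrt{n/m}$. By Fact \ref{f:poincare},
\begin{equation}\label{eq:noise}
\E\|F_0-F\|_2^2\le\tau^2n/m .
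\end{equation}

\textbf{Step 2: $F$ is close to a multiple of the signal.}
The gradient of $w_i$ is $q_ih'(g_i)\vth_i+\vz_i$. With $c_i=\rho_i\cos(w_i/L)/L\in[-1,1]$, we get
\begin{equation*}
\nabla F=\frac{\sqrt n}m\sum_ic_i\big(q_ih'(g_i)\vth_i\vth_i^T+\vth_i\vz_i^T\big).
\end{equation*}
The trace-free part of $\vth_i\vth_i^T$ is $\vpsi_i$. By duality and Cauchy--Schwarz, $\|\sum_ic_i\vth_i\vz_i^T\|_F^2\le mZ$. Lemmas \ref{l:event}(b) and \ref{l:inter} now give
\begin{equation*}
\E\|(\nabla F)^\circ\|_F^2\lesssim\frac n{m^2}\Big[\Big(1+\frac m{n^2}\Big)\E\|h'(\vg)\|_2^2+m\E Z\Big]\lesssim M^2\Delta .
\end{equation*}
The map $F$ is odd, so it has mean zero. By Lemma \ref{l:korn},
\begin{equation}\label{eq:linear}
\E\|F-\beta\vxi/\sqrt n\|_2^2\lesssim M^2\Delta,\qquad\beta=\frac1m\sum_i\rho_i\E[g_i\sin(w_i/L)] .
\end{equation}

\textbf{Step 3: Lower bound on the multiple.}
Let $\mB=\mQ-\diag(q_1,\dots,q_m)$. Both terms lie between $\bm0$ and $\mI_m$, so $\|\mB\|\le1$. We have $w_i=q_ih(g_i)+\eta_i$ with $\bm\eta=\mB h(\vg)$. Let $\bar\eta_i=\E[\eta_i\mid\vxi-g_i\vth_i]$, which is independent of $g_i$. The derivative of $\eta_i$ in the direction $\vth_i$ is $\vth_i^T\vz_i$. We apply Fact \ref{f:poincare} in that direction, and then take $\mX=\mI_n/\sqrt n$ in the definition of $Z$:
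\begin{equation*}
\frac1m\sum_i\E(\eta_i-\bar\eta_i)^2\le\frac1m\sum_i\E(\vth_i^T\vz_i)^2\le\frac nm\E Z\lesssim M^2\Delta .
\end{equation*}
Let $\beta_0$ be obtained from $\beta$ by replacing each $w_i$ with $q_i\phi(g_i)+\bar\eta_i$. By Cauchy--Schwarz,
\begin{equation}\label{eq:beta}
|\beta_0|\le1,\qquad|\beta-\beta_0|^2\lesssim\Gamma .
\end{equation}
Put $\kappa(t)=\E[g\sin(t\phi(g))]$. Oddness of $\phi$ gives $\E[g\cos(t\phi(g))]=0$. The addition formula for the sine and independence then show that
\begin{equation*}
\beta_0=\frac1m\sum_i\kappa(q_i/L)\,\rho_i\E\cos(\bar\eta_i/L).
\end{equation*}

We claim that $\E[g\phi(g)^r]\ne0$ for some odd $r$. In all three cases, $\phi$ is a non-zero odd polynomial plus a bounded function; in cases (S) and (B) this uses $\mu\ne0$. Hence $|\phi(t)|\to\infty$ as $|t|\to\infty$, and $t\phi(t)$ has constant sign outside some interval $[-t_0,t_0]$. Let $H=\sup_{|t|\le t_0}|\phi(t)|$. For odd $r$, this interval contributes at most $H^r$ to $\E[g\phi(g)^r]$ in absolute value. Its complement contributes at least $c(H+1)^r$ in absolute value, with $c>0$ independent of $r$. Taking $r$ large proves the claim.

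Let $r$ be the smallest such odd integer. All moments of $\phi(g)$ are finite, so Taylor's formula gives $\kappa(t)=\kappa_rt^r+O(|t|^{r+2})$ with $\kappa_r\ne0$. Set $\varsigma=\operatorname{sign}\kappa_r$. Next,
\begin{equation*}
\frac1m\sum_i\E\bar\eta_i^2\le\frac1m\E\|\mB h(\vg)\|_2^2\le\|h\|_{L^2}^2\le C,
\end{equation*}
which implies $\frac1m\sum_i|1-\rho_i\E\cos(\bar\eta_i/L)|\le C/L^2$. Consequently,
\begin{equation*}
\beta_0=\kappa_rL^{-r}\Big(\frac1m\sum_iq_i^r+O(L^{-2})\Big).
\end{equation*}
By \eqref{eq:budget}, $\sum_iq_i=\operatorname{rank}\mQ\ge\varepsilon m$. Jensen's inequality gives $\frac1m\sum_iq_i^r\ge\varepsilon^r$. Since $L$ is large, we conclude that $\varsigma\beta_0\ge cL^{-r}$.

Finally, $\E\|\vxi/\sqrt n-\vx^\star\|_2^2\le2/n$. Combining this with \eqref{eq:replace}--\eqref{eq:beta} and averaging over $\mPhi$, we obtain $\E[\bm1_{\EE}\|\tilde\vx-\beta_0\vx^\star\|_2^2]\lesssim\Gamma$. On $\EE$,
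\begin{equation*}
\|\hat\vx-\varsigma\vx^\star\|_2\le\frac{2\|\tilde\vx-\beta_0\vx^\star\|_2}{|\beta_0|}\le CL^r\|\tilde\vx-\beta_0\vx^\star\|_2,
\end{equation*}
and the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}

\begin{proof}
Put $D=\binom{n+d-1}{d-1}$ and $j=\min\{\lfloor k/D\rfloor,\lfloor n/2\rfloor\}$. Let $\VV$ be spanned by the vectors $(\Phi_{il}R(\mPhi_i))_{i\le m}$ with $l\le j$ and $\deg R\le d-1$. Then $\dim\VV\le jD\le k$.

Let $\vx^0$ be $\vx^\star$ with its first $j$ coordinates set to zero. Every monomial of the polynomial $\bm a\mapsto f(\ip{\bm a}{\vx^0})-f(\ip{\bm a}{\vx^\star})$ contains one of $a_1,\dots,a_j$. The adversary can therefore arrange that $\vy=f(\mPhi\vx^0)+\vnu$.

Let $\vx'$ be $\vx^\star$ with its first $j$ coordinates negated. It has the same law as $\vx^\star$ and gives the same data. With $U=\sum_{l\le j}(x_l^\star)^2$, we have $\min_\pm\|\vx'\pm\vx^\star\|_2^2=4\min\{U,1-U\}$. By the triangle inequality, the losses of $\check\vx$ at $\vx^\star$ and at $\vx'$ have average at least $\min\{U,1-U\}$. Since $U\sim\mathrm{Beta}(j/2,(n-j)/2)$, the risk is at least
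\begin{equation*}
\E[U(1-U)]=\frac{j(n-j)}{n(n+2)}\ge\frac j{4n}\ge c_d\min\{1,k/n^d\}.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem \ref{t:exact}}

\begin{proof}
The following properties fail only on a countable union of proper algebraic sets, so they hold almost surely.
\begin{itemize}
\item[(G1)] If $j\le n$ and $\bm b_1,\dots,\bm b_j\in\Q^m$ are linearly independent, then $\mPhi^T\bm b_1,\dots,\mPhi^T\bm b_j$ are linearly independent over $\R$.
\item[(G2)] The $n\times n$ minors of $\mPhi$ have distinct absolute values.
\end{itemize}
Fix such a matrix $\mPhi$. For (i), let $\dim\VV\le m-n-1$, and suppose that the unidentifiable signals have positive measure.

\textbf{Step 1: An analytic family of collisions.}
The unidentifiable signals form the projection to the first factor of
\begin{equation*}
\{(\vx,\vu):\ \vu\ne\vx,\ \tanh(\mPhi\vx)-\tanh(\mPhi\vu)\in\VV\}.
\end{equation*}
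This is a real analytic subset of an open set, and hence a countable union of analytic submanifolds \cite{BM88}. By Sard's theorem, the projection is a submersion at some point of one of them. There it has a local analytic section. We obtain an analytic map $\vu(\cdot)$ on a ball of $\R^n$ with
\begin{equation}\label{eq:collision}
\vu(\vx)\ne\vx,\qquad\tanh(\mPhi\vx)-\tanh(\mPhi\vu(\vx))\in\VV .
\end{equation}

\textbf{Step 2: The map $\vu$ is affine.}
Let $\Lambda$ be the rational vector space of pairs $(\bm a,\bm b)\in\Q^m\times\Q^m$ for which $\bm a^T\mPhi\vx+\bm b^T\mPhi\vu(\vx)$ is constant, and let $\lambda=\dim\Lambda$. By (G1), the map $(\bm a,\bm b)\mapsto\bm b$ is injective on $\Lambda$. Using (G1) again, we find $\min\{\lambda,n\}$ independent linear forms in $\vu$ that are affine functions of $\vx$. It thus suffices to exclude $\lambda<n$.

Suppose that $\lambda<n$. Consider the $2m$ functions $2\ip{\mPhi_i}{\vx}$ and $2\ip{\mPhi_i}{\vu(\vx)}$. By the preceding paragraph, they generate a field of transcendence degree at most $2n-\lambda$. Since $\tanh t=(e^{2t}-1)/(e^{2t}+1)$, their exponentials generate the same field as the $2m$ entries of $\tanh(\mPhi\vx)$ and $\tanh(\mPhi\vu)$. By \eqref{eq:collision}, these entries satisfy at least $n+1$ independent linear relations. The functions and their exponentials together therefore have transcendence degree at most
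\begin{equation*}
(2n-\lambda)+(2m-n-1)=2m-\lambda+n-1 .
\end{equation*}
On the other hand, $2m-\lambda$ of the functions form a rational basis for all of them modulo constants. The Jacobian of this basis has rank $n$, because $\mPhi$ has rank $n$. Fact \ref{f:ax} gives transcendence degree at least $2m-\lambda+n$, a contradiction. Hence $\vu(\vx)=\mJ\vx+\vu_0$ for some $\mJ$ and $\vu_0$.

\textbf{Step 3: The map $\vu$ is the identity.}
As $\dim\VV^\perp\ge n+1$, some $\bm c\in\VV^\perp$ has a support $S$ with $|S|\ge n+1$. By analytic continuation,
\begin{equation*}
\sum_{i\in S}c_i\tanh\ip{\mPhi_i}{\vx}=\sum_{i\in S}c_i\tanh\ip{\mPhi_i}{\mJ\vx+\vu_0}\qquad\text{for all }\vx\in\R^n .
\end{equation*}
By (G1), the $|S|$ linear functions on the left are non-zero and distinct up to sign. By Fact \ref{f:suss}, each occurs up to sign among the $|S|$ affine functions on the right. There are thus a permutation $\pi$ of $S$ and signs $\epsilon_i$ with
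\begin{equation*}
\mJ^T\mPhi_i=\epsilon_i\mPhi_{\pi(i)},\qquad\ip{\mPhi_i}{\vu_0}=0,\qquad c_{\pi(i)}=\epsilon_ic_i\qquad(i\in S).
\end{equation*}
The rows indexed by $S$ span $\R^n$, so $\vu_0=\bm0$. The matrix $\mJ^T$ permutes a finite spanning set, so it has finite order and $|\det\mJ|=1$. For each $n$-element set $T\subset S$, the minors indexed by $T$ and by $\pi(T)$ then have the same absolute value. Property (G2) gives $\pi(T)=T$. Since $|S|>n$, the permutation $\pi$ is the identity. Now $c_i=\epsilon_ic_i$ forces $\epsilon_i=1$, whence $\mJ=\mI_n$. This contradicts \eqref{eq:collision} and proves (i).

\textbf{Step 4: One more dimension defeats identifiability.}
Let $\bm e$ be a unit vector orthogonal to $\mPhi_1,\dots,\mPhi_{n-1}$. For $i=n,n+1$, let $\epsilon_i=\operatorname{sign}\ip{\mPhi_i}{\bm e}$, which is non-zero by (G1). Define
\begin{align*}
\VV&=\{\vv:\ v_1=\dots=v_{n-1}=0,\ \epsilon_nv_n=\epsilon_{n+1}v_{n+1}\},\\
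G(\vx)&=\epsilon_n\tanh\ip{\mPhi_n}{\vx}-\epsilon_{n+1}\tanh\ip{\mPhi_{n+1}}{\vx}.
\end{align*}
Then $\dim\VV=m-n$, and $\vx$ is unidentifiable if $G(\vx+t\bm e)=G(\vx)$ for some $t\ne0$. The analytic function $G$ is not identically zero, and $G(\vx+t\bm e)\to0$ as $t\to\pm\infty$. Hence $G$ and its derivative along $\bm e$ are both non-zero at almost every $\vx$. From such a point, $|G|$ increases in one of the directions $\pm\bm e$ and eventually tends to zero. By continuity, $G$ takes the value $G(\vx)$ again. This proves (ii).
\end{proof}

\section{Conclusion}

When the corruption may lie in any subspace chosen from the sensing matrix, recovery depends on the non-linear part of the measurements. Odd saturating maps withstand subspaces of nearly full dimension with an explicit decoder, polynomials do not, and for $\tanh$ the limit is exactly $m-n-1$.

Several questions remain. Theorem \ref{t:upper} uses oddness, above all to center the estimator, and it does not treat sparse signals with $m<n$. We have not optimized its logarithmic factors or the exponent in case (B). Theorem \ref{t:exact} gives neither stability nor an algorithm at the threshold, and we do not know whether it extends to every injective analytic map that is not a polynomial.

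\appendices

\section{Proof of Lemma \ref{l:event}}\label{a:event}

\textbf{Step 1: Part (a).}
By Gaussian concentration, with probability at least $1-C/m$ we have $|\Phi_{il}|\le C\sqrt L$ and $|\|\mPhi_i\|_2-\sqrt n|\le C\sqrt L$ for all $i,l$. In particular, $\|\mPhi_i\|_2^2\ge n/2$. For a set $S$ of rows, the bound $\|\mPhi_S\|\le\sqrt n+\sqrt{|S|}+t$ fails with probability at most $e^{-t^2/2}$ \cite[Theorem II.13]{DS01}. Take $t^2=6|S|L$ and sum over all non-empty $S$. With probability at least $1-C/m$,
\begin{equation*}
\|\mTh_S\|^2\le C_1(1+|S|L/n)\qquad\text{for all }S .
\end{equation*}
For a matrix $\mX$ with $n$ columns and $\|\mX\|_F=1$, let
\begin{equation*}
S(\mX)=\{j:\ \|\mX\vth_j\|_2^2>2C_1L/n\}.
\end{equation*}
The sum $\Sigma=\sum_{j\in S(\mX)}\|\mX\vth_j\|_2^2$ satisfies $\Sigma\le\|\mTh_{S(\mX)}\|^2\le C_1+\Sigma/2$. Hence
\begin{equation}\label{eq:heavy}
\sum_{j\in S(\mX)}\|\mX\vth_j\|_2^2\le2C_1 .
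\end{equation}
To obtain (a), take $\mX=\vu^T/\|\vu\|_2$ and sum separately over $S(\mX)$ and its complement.

\textbf{Step 2: Part (b).}
The matrix $\vpsi_i$ is symmetric and trace-free, and $\|\vpsi_i\|_F\le1$. For symmetric trace-free $\mX$, we have $\E(\vth_i^T\mX\vth_i)^2=2\|\mX\|_F^2/(n(n+2))$. Fact \ref{f:chernoff} gives the first assertion.

Put $t=p-1$. Let $\vze_i$ retain the entries of $\vth_i^{\otimes t}$ whose $t$ indices are distinct, and let $\vze_i'$ retain the others. Then $\|\vze_i'\|_2^2\le\binom t2\|\vth_i\|_\infty^2\le CL/n$. Distinct multilinear monomials of degree $t$ in $\vth_i$ are orthogonal, and each has second moment at most $n^{-t}$. Thus $\E\ip{\vze_i}{\mY}^2\le t!\,n^{-t}\|\mY\|_2^2$ for every tensor $\mY$. Fact \ref{f:chernoff} gives the second assertion.

\textbf{Step 3: Part (c).}
Call a set $\MM$ of $e\ge1$ ordered pairs a matching if its $2e$ indices are distinct. There are at most $m^{2e}$ such sets. Take a $1/2$-net of the unit Frobenius sphere of $\R^{n\times n}$ with at most $5^{n^2}$ elements.

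Fix a matching $\MM$ and a net point $\mX$, and condition on the rows indexed by the second entries of the pairs. The variables $\mPhi_i^T\mX\vth_j$, $(i,j)\in\MM$, are then independent centered Gaussians with variances $\|\mX\vth_j\|_2^2$. The sum of their squares over $j\notin S(\mX)$ is stochastically dominated by $(2C_1L/n)\chi_e^2$. For large $C$,
\begin{equation*}
\mathbb P\{\chi_e^2>C(n^2+eL)\}\le5^{-n^2}m^{-4e}.
\end{equation*}
We take a union bound over $e$, $\MM$ and $\mX$. Using $\|\mPhi_i\|_2^2\ge n/2$, and \eqref{eq:heavy} for the terms with $j\in S(\mX)$, we obtain
\begin{equation}\label{eq:matching}
\sum_{(i,j)\in\MM}(\vth_i^T\mX\vth_j)^2\le2C_1+\frac{CL}{n^2}(n^2+|\MM|L)\lesssim1+\frac{|\MM|}{n^2}
\end{equation}
for all matchings and net points, with probability at least $1-C/m$. The square root of the left side is a seminorm in $\mX$. So \eqref{eq:matching} extends to the whole sphere at the cost of a factor $4$.

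By integrality of the bipartite matching polytope, $\mW$ is a convex combination of zero-one matrices with at most one non-zero entry in each row and column. These matrices inherit the zero diagonal. Each of them represents a disjoint union of directed paths and cycles without loops, whose arcs can be split into three matchings. Applying \eqref{eq:matching} to each matching and averaging proves (c). \hfill$\square$

\section{Proof of Lemma \ref{l:inter}}\label{a:inter}

All expectations in this appendix are over $\vxi$. As before, $\mB$ is the off-diagonal part of $\mQ$ and $q_i=Q_{ii}$. Since $\mQ$ is an orthogonal projector, $\mB$ is symmetric and
\begin{equation}\label{eq:B}
\|\mB\|\le1,\qquad\sum_jB_{ij}^2=q_i(1-q_i)\le1,\qquad\sum_{i,j}B_{ij}^2\le k+N_p .
\end{equation}
Let $K=\max_{j\le m,\,t\le p}|h^{(t)}(g_j)|$. By \eqref{eq:h}, $\E K^2\lesssim M^2$. For vectors $\vu_j\in\R^n$, and vectors $\bm r_j$ in any Euclidean space, we have
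\begin{equation}\label{eq:basic}
\sum_i\Big\|\sum_jB_{ij}\ip{\vth_i}{\vu_j}\bm r_j\Big\|_2^2\le\sum_i\Big\|\sum_jB_{ij}\vu_j\otimes\bm r_j\Big\|_2^2\le\sum_j\|\vu_j\|_2^2\|\bm r_j\|_2^2 .
\end{equation}
The first inequality uses $\|\vth_i\|_2=1$, and the second uses $\|\mB\|\le1$.

\textbf{Step 1: A chain of operators.}
For $0\le t\le p-1$, let $\mA_t=\mA_t(\vxi)$ be the linear map that sends $\mX\in\R^{n\times n}$ to the $m$-tuple of tensors
\begin{equation*}
(\mA_t\mX)_i=\sum_jB_{ij}\,h^{(t+1)}(g_j)\,(\vth_i^T\mX\vth_j)\,\vth_j^{\otimes t},\qquad i=1,\dots,m .
\end{equation*}
Then $Z=\|\mA_0\|^2$. Let $t\le p-2$. By \eqref{eq:h}, $\E\mA_t=\bm0$. Differentiation gives $\sum_l\|(\partial_l\mA_t)\mX\|_2^2=\|\mA_{t+1}\mX\|_2^2$. The dimensions of $\mA_t$ are at most $m^p$, so Fact \ref{f:matrix} yields
\begin{equation}\label{eq:chain}
\E\|\mA_t\|^2\lesssim\E\|\mA_{t+1}\|^2+\E R_t,\qquad R_t:=\Big\|\sum_l\partial_l\mA_t(\partial_l\mA_t)^T\Big\| .
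\end{equation}

\textbf{Step 2: Bound on $R_t$.}
The number $R_t$ is the supremum of $\|\sum_l(\partial_l\mA_t)\mX_l\|_2^2$ over all families with $\sum_l\|\mX_l\|_F^2\le1$. Such a family defines a linear map $\mY:\R^{n\times n}\to\R^n$ with $\|\mY\|_F\le1$ through $\mY(\bm a\bm b^T)=\sum_la_l\mX_l\bm b$. The $i$th block of $\sum_l(\partial_l\mA_t)\mX_l$ is
\begin{equation*}
\sum_jB_{ij}\,h^{(t+2)}(g_j)\,\ip{\vth_i}{\mY(\vth_j\vth_j^T)}\,\vth_j^{\otimes t}.
\end{equation*}
Write $\mY(\vth_j\vth_j^T)=\mY(\vpsi_j)+\vu$, where $\vu=\mY(\mI_n)/n$ satisfies $\|\vu\|_2^2\le1/n$.

By \eqref{eq:basic} and Lemma \ref{l:event}(b), the terms with $\mY(\vpsi_j)$ have total squared norm at most
\begin{equation*}
K^2\sum_j\|\mY(\vpsi_j)\|_2^2\lesssim K^2(1+m/n^2).
\end{equation*}
The terms with $\vu$ have total squared norm $\sum_is_i\ip{\vth_i}{\vu}^2$, where
\begin{equation*}
s_i=\Big\|\sum_jB_{ij}\,h^{(t+2)}(g_j)\,\vth_j^{\otimes t}\Big\|_2^2
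\end{equation*}
does not depend on $\mY$. Since $\|\mB\|\le1$, we have $\sum_is_i\le K^2m$. Lemma \ref{l:event}(a) therefore gives
\begin{equation*}
R_t\lesssim K^2(1+m/n^2)+\tfrac1n\max_is_i .
\end{equation*}

We next show that $\E\max_is_i\lesssim M^2m/n$. If $t\ge1$, the Gram matrix of the $\vth_j^{\otimes t}$ is the entrywise product of $\mTh\mTh^T$ with a positive semidefinite matrix of unit diagonal. By Schur's inequality, its norm is at most $\|\mTh\|^2$. Then \eqref{eq:B} gives $s_i\le K^2\|\mTh\|^2\lesssim K^2m/n$.

If $t=0$, then $\max_is_i=\|\diag(\mB h''(\vg))\|^2$. This diagonal matrix has mean zero, because $p\ge3$. Each of its two variance terms in Fact \ref{f:matrix} equals
\begin{equation*}
\max_i\Big\|\sum_jB_{ij}h'''(g_j)\vth_j\Big\|_2^2\le K^2\|\mTh\|^2\lesssim K^2m/n,
\end{equation*}
and the same bound follows. In both cases,
\begin{equation}\label{eq:R}
\E R_t\lesssim M^2(1+m/n^2).
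\end{equation}

\textbf{Step 3: Bound on $\mA_{p-1}$.}
Let $\|\mX\|_F\le1$, and substitute $\vth_j^{\otimes(p-1)}=\vze_j+\vze_j'$ in $\mA_{p-1}\mX$. By \eqref{eq:basic} and Lemma \ref{l:event}(a,b), the terms with $\vze_j'$ have total squared norm at most
\begin{equation*}
K^2\sum_j\|\mX\vth_j\|_2^2\|\vze_j'\|_2^2\lesssim K^2m/n^2 .
\end{equation*}
For the terms with $\vze_j$, we apply Lemma \ref{l:event}(b) in each block. We then apply Lemma \ref{l:event}(c) with $W_{ij}=B_{ij}^2$, as \eqref{eq:B} allows. Their total squared norm is
\begin{equation*}
\lesssim K^2\Big(1+\frac m{n^{p-1}}\Big)\sum_{i,j}B_{ij}^2(\vth_i^T\mX\vth_j)^2\lesssim K^2\Big(1+\frac m{n^{p-1}}\Big)\Big(1+\frac{k+N_p}{n^2}\Big).
\end{equation*}
Since $p\ge3$, $k+N_p\le m$ and $N_p\le Cn^{p-2}$, these two bounds give
\begin{equation}\label{eq:last}
\E\|\mA_{p-1}\|^2\lesssim M^2\Big(1+\frac m{n^2}+\frac{mk}{n^{p+1}}\Big)=M^2\Delta\,\frac mn .
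\end{equation}
Starting from \eqref{eq:last}, apply \eqref{eq:chain} and \eqref{eq:R} for $t=p-2,\dots,0$. This gives $\E Z=\E\|\mA_0\|^2\lesssim M^2\Delta\,m/n$. \hfill$\square$

\end{document}
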